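# On the Computational Complexity of Evaluating and Solving Polynomial Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A system of $m$ polynomial equations of degree $D$ in $m$ variables has on the order of $D^m$ coefficients and, generically, $D^m$ roots. Numerical algorithms with nearly linear bit complexity are known for one variable, but to our knowledge not for two or more. We give such algorithms for every fixed $m$. In expected time $D^m\,\mathrm{polylog}(D/\epsilon)$ we compute, to relative error $\epsilon$, all roots of a random Gaussian system. For an arbitrary system, the same time suffices to compute all roots with nonzero coordinates of a system whose coefficients are within relative error $\epsilon$ of the given ones. Both results hold with high probability. They rest on a data structure of nearly linear size that evaluates a multivariate polynomial to floating-point accuracy in polylogarithmic time. We obtain it by treating the polynomial as an attention head with integer keys and lowering its temperature in stages.

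## 1 Introduction

**Motivation.** Solving polynomial systems is one of the oldest tasks in numerical computation. With $m$ fixed, both the input and the output consist of about $D^m$ numbers. Standard methods need far more time than this. Path following, for instance, tracks $D^m$ paths and reads all the coefficients at each step of each path.

Even checking a list of proposed roots is a bottleneck, since it means evaluating a polynomial at $D^m$ points. The monomials differ in size by factors exponential in $D$, and the dominant ones change from point to point. Horner's rule in floating-point arithmetic copes with this at no extra cost. Fast evaluation schemes control absolute error, so they must carry very long numbers to match it. Moroz [2] and Imbach and Moroz [3] removed this obstacle in one variable. We consider the general case:

> *Can all roots of a polynomial system be computed in roughly the time needed to write them down?*

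**Our contributions.** We answer this question positively for every fixed number of variables. Let $L\ge\log_2 D$ bound the number of bits of accuracy and the bit length of the floating-point exponents. Each of the following takes expected time $D^m\,\mathrm{poly}(L)$, counted in bit operations.

1. We preprocess a polynomial so that it can be evaluated at any point with nonzero coordinates in time $\mathrm{poly}(L)$, with the error guarantee of Horner's rule (Theorem 1).
2. We find every root whose relative condition number is at most $2^L$, and report no spurious root (Theorem 2).
3. With no assumption on conditioning, we find with high probability all roots with nonzero coordinates of one system whose coefficients agree with the input to $L$ bits (Theorem 3). For Gaussian systems we find all roots of the input itself (Corollary 1).

For general supports, $D^m$ is replaced by the volume of the sum of the Newton polytopes. The bounds are optimal for dense inputs up to the factor $\mathrm{poly}(L)$. The degree of that factor grows with $m$, and we make no claim of practicality. Table 1 gives a summary.

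**Table 1:** Bit complexity for fixed $m\ge2$, ignoring $\mathrm{poly}(L)$ factors.

| Task | Earlier approach | This paper |
|---|---|---|
| $D^m$ evaluations, absolute error, bounded inputs | $D^{m+o(1)}$ [4] | $D^m$ |
| $D^m$ evaluations, floating-point error | $D^{2m-1}$, using [3] along one variable | $D^m$ |
| All roots of a Gaussian system | at least $D^{2m}$, following each path separately | $D^m$ |
| All roots of a nearby system | at least $D^{2m}$, following each path separately | $D^m$ |

**Techniques.** Our starting point is the study of self-attention by Duman Keles, Wijewardena and Hegde [1]. They observe that at low temperature a sum of exponentiated inner products is governed by its largest scores, so that a multiplicative approximation reveals the best query–key pair. They also observe that once the exponential is replaced by its Taylor polynomial, the keys can be summed once and reused for all queries.

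Under the substitution $z=e^\zeta$, a polynomial becomes $\sum_\alpha c_\alpha e^{\langle\alpha,\zeta\rangle}$. This is an unnormalized attention head with keys $\alpha$ and query $\zeta$. We use the temperature argument as an algorithm. We start at a temperature so high that every key matters to every query, and halve it repeatedly. At each stage we subdivide the query space and discard, in each cell, the keys that have ceased to matter. In the final cells the Taylor argument applies.

The main difficulty is to bound the total size of the cells' key lists. For this we add up the attention outputs at all the temperatures. The resulting map is injective and takes values in a dilated Newton polytope. Because the keys are lattice points, a slightly padded cell with a long list has an image of large volume. Section 4 makes this precise.

## 2 Related work

**Multipoint evaluation.** Univariate multipoint evaluation takes a nearly linear number of arithmetic operations [5], but that algorithm needs high working precision. Moroz [2] achieved nearly linear bit complexity by piecewise low-degree approximation, and used the pieces to find well-conditioned roots. Imbach and Moroz [3] extended this to floating-point coefficients using the Newton polygon. These are the closest earlier works. They cover the case $m=1$ of Theorems 1 and 2, with a better dependence on precision, and our plan of approximating first and then solving locally is theirs. In several variables, almost linear algorithms are known over finite fields [6, 7], and for absolute error with bounded coefficients and points [4].

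**Solving polynomial systems.** Work on Smale's 17th problem [8, 9, 10, 11] finds a root of a Gaussian system in polynomial average time, with $m$ allowed to grow. Lairez [11] finds one root in quasilinear time when both $m$ and $D$ grow. We fix $m$ and find all $D^m$ roots. Symbolic methods [12, 13] return exact descriptions of the roots, which we do not, at a bit cost well above linear in their number. Probabilistic bounds on condition numbers of sparse systems, in the spirit of our Lemma 8, appear in [14]. Tonelli-Cueto and Tsigaridas have used local low-degree approximation to bound numbers of real roots in several variables.

**Attention at low temperature.** Gupta et al. [15] compute attention in fixed dimension in subquadratic time by discarding low scores and approximating the rest by polynomials. Huang and Chen [16] match the best known bounds for maximum inner product search. These algorithms allow arbitrary keys, and their exponents approach 2 as the dimension grows. The lower bounds in [1] assumed SETH, whose refutation was announced in 2026 (see [17]). Their reductions remain valid, and we use no hardness hypothesis.

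**Borrowed tools.** Bounding the integral of a covariance determinant by a volume, through the gradient of a log-Laplace transform, is an argument of Gromov [18] and Klartag [19]. Our tree resembles the hierarchies of Macbeath regions used for polytope membership [20], and uses the standard device of randomly shifted grids. Combining Taylor expansion with the FFT follows [21].

## 3 Notations and Preliminaries

The number of variables $m$ is fixed, and implied constants may depend on it. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\langle a,b\rangle=\sum_j a_jb_j$. The imaginary unit is $\mathrm i$, and $\mathbb C^*=\mathbb C\setminus\{0\}$. Time is measured in bit operations on a random-access machine.

### 3.1 Background on Polynomial Systems

We are given $k\le m+1$ Laurent polynomials
$$f_i(z)=\sum_{\alpha\in A_i}c_{i\alpha}z^\alpha,\qquad \emptyset\neq A_i\subset\mathbb Z^m,\quad c_{i\alpha}\in\mathbb C^*,$$
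with $n$ terms in total. Put
$$Q=\mathrm{conv}(A_1+\dots+A_k),\qquad V=m!\,\mathrm{vol}(Q).$$
We assume throughout that $V>0$. If $V=0$, a square system has no isolated roots in $(\mathbb C^*)^m$, and for evaluation one can append the polynomial $1+z_1+\dots+z_m$. For polynomials of degree at most $D$ we have $V=O(D^m)$. If $k=m$ and the supports are equal, the number of roots in $(\mathbb C^*)^m$ for generic coefficients is $V/m^m$ [22].

**Definition 1 (Bounded input).** A number $c\in\mathbb C^*$ is *$L$-bounded* if $|\ln|c||\le2^L$. A point is $L$-bounded if its coordinates are. The polynomials are $L$-bounded if their coefficients are and $\|\alpha\|\le2^L$ for every exponent $\alpha$.

Here $L\ge1$ is an integer, and $n=2^{O(L)}$. We assume that each input number can be read in floating-point form, to relative error $2^{-t}$, in time $\mathrm{poly}(L,t)$. This covers explicit floating-point inputs, and random inputs whose bits are drawn on demand.

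**Definition 2 (Scale and condition).** Let $\|f_i\|_z=\sum_\alpha|c_{i\alpha}z^\alpha|$. For $k=m$ and a root $z\in(\mathbb C^*)^m$, let
$$J(z)_{ij}=\frac{z_j\,\partial_jf_i(z)}{\|f_i\|_z},\qquad \mathrm{cond}(z)=\|J(z)^{-1}\|,$$
with $\mathrm{cond}(z)=\infty$ if $J(z)$ is singular.

Changing each coefficient by a relative amount $\epsilon$ can change $f_i(z)$ by $\epsilon\|f_i\|_z$, so this is the natural error scale for floating-point evaluation. Likewise $\mathrm{cond}(z)$ is the usual componentwise relative condition number. We say that $\hat z$ is an *$\epsilon$-approximation* of $z$ if $|\hat z_j/z_j-1|\le\epsilon$ for all $j$.

We use two standard facts, besides the polynomial-time computability of $\exp$, $\log$ and $\pi$.

**Fact 1 (Fourier transforms [23]).** A discrete Fourier transform on a product of $m$ cyclic groups of total order $N$, with inputs of modulus at most $2^t$, can be computed to absolute error $2^{-t}$ in time $N\,\mathrm{poly}(t,\log N)$.

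**Fact 2 (Sample points [24, Chapter 13]).** Let $S\subset\mathbb R^{2m}$ be defined by $s$ polynomial inequalities of degree at most $p$ with $t$-bit rational coefficients. In time $\mathrm{poly}(s,p,t)$ one can compute, to absolute error $2^{-t}$, a finite subset of $S$ that meets every connected component of $S$.

### 3.2 Scores and Slacks

Write $z=e^\zeta$ coordinatewise, with $\zeta=x+\mathrm i\theta$. Fix integers $w_{i\alpha}$ within 1 of $\ln|c_{i\alpha}|$. We call the exponents *keys*. The *score* of a key $\alpha\in A_i$ at $x$ is $w_{i\alpha}+\langle\alpha,x\rangle$. The top score and the *slack* of $\alpha$ are
$$\varphi_i(x)=\max_{\alpha\in A_i}\big(w_{i\alpha}+\langle\alpha,x\rangle\big),\qquad s_{i\alpha}(x)=\varphi_i(x)-w_{i\alpha}-\langle\alpha,x\rangle\ge0 .$$
A key of slack zero is a *top key*. The modulus of $c_{i\alpha}z^\alpha$ is within a factor $e$ of $e^{\varphi_i(x)-s_{i\alpha}(x)}$. At temperature $T$ the scores are divided by $T$, so the keys that carry weight comparable to a top key are those of slack $O(T)$.

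We will summarize lists of keys using the following lemma, proved in Appendix A.

**Lemma 1.** *Given a finite set $S\subset\mathbb Z^m$ of $O(L)$-bit vectors, one can select in time $|S|\,\mathrm{poly}(L)$ at most $m$ of them, $b_1,\dots,b_r$, such that every element of $S$ equals $\sum_l\lambda_lb_l$ with $\sum_l|\lambda_l|\le2^m$.*

## 4 Lowering the Temperature

### 4.1 The Cooling Tree

Fix an integer constant $c\ge1$ and let $X=[-2^{cL},2^{cL}]^m$. Let $\Lambda\ge4$ be an integer of size $O(L)$, to be chosen in Section 5. All slacks on $X$ are at most $2^{O(L)}$. We can therefore choose a positive integer $R=O(L)$ such that $T_0=2^R\Lambda$ bounds them. Set
$$T_j=2^{-j}T_0\quad(0\le j\le R),\qquad q=mR,\qquad \eta=\frac1{2^{m+2}(q+1)} .$$

We build a tree of depth $R$. A node $v$ at depth $j$ has temperature $T_v=T_j$, a nonempty polytope $C_v$ called its *cell*, and lists $A_{v,i}\subseteq A_i$. The root has cell $X$ and lists $A_i$.

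**Directions.** At a node $v$, pick any $\alpha_{v,i}\in A_{v,i}$ for each $i$. Apply Lemma 1 to $\bigcup_i(A_{v,i}-\alpha_{v,i})$, and call the selected vectors the *directions* of $v$. For $\alpha,\beta\in A_{v,i}$ and $u\in\mathbb R^m$,
$$|\langle\alpha-\beta,u\rangle|\le2^{m+1}\max_b|\langle b,u\rangle|, \tag{1}$$
where $b$ ranges over the directions of $v$ and an empty maximum is zero.

**Children.** Suppose $v$ has depth less than $R$, and let $h=\eta T_v$. For each direction $b$, draw $\omega_b$ independently and uniformly from $\{0,\dots,q-1\}$. Cover $\mathbb R^m$ by the slabs
$$(\omega_b+lq)h\le\langle b,x\rangle\le(\omega_b+(l+1)q)h,\qquad l\in\mathbb Z .$$
For each choice of one slab per direction whose common intersection with $C_v$ is nonempty, create a child $v'$ with that intersection as its cell. If $v$ has no directions, it has one child, with the same cell. Choose a vertex $x_{v'}$ of $C_{v'}$ and put
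$$A_{v',i}=\{\alpha\in A_{v,i}:s_{i\alpha}(x_{v'})\le2T_{v'}\}.$$

**Padded cells.** Let $F_v$ be the set of pairs $(b,t)$ in which $b$ is a direction of $v$ or of an ancestor of $v$, and $t$ is the temperature of that node. For the analysis, define
$$U_v=\{u:|\langle b,u\rangle|\le\eta t\text{ for all }(b,t)\in F_v\},\qquad C_v^+=C_v+U_v .$$
The padded cell of a child is contained in that of its parent.

**Lemma 2.** *For every node $v$, every $x\in C_v^+$ and every $i$,*
$$\{\alpha\in A_i:s_{i\alpha}(x)\le T_v\}\ \subseteq\ A_{v,i}\ \subseteq\ \{\alpha\in A_i:s_{i\alpha}(x)\le3T_v\}.$$

*Proof.* Whenever $A_{v,i}$ contains a top key at $x$, we have
$$s_{i\alpha}(x)=\max_{\beta\in A_{v,i}}\big(w_{i\beta}-w_{i\alpha}+\langle\beta-\alpha,x\rangle\big). \tag{2}$$
We argue by induction on the depth.

**Case 1: the root.** The first inclusion is trivial. Slacks on $X$ are at most $T_0$. By (1) and (2), adding a vector of $U_v$ changes them by at most $2^{m+1}\eta T_0\le T_0$.

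**Case 2: a child $v'$ of $v$.** Let $x\in C_{v'}^+$. Both $x$ and $x_{v'}$ lie in $C_v^+$, so (2) holds at both points. For each direction $b$ of $v$ we have $|\langle b,x-x_{v'}\rangle|\le(q+1)\eta T_v$. By (1) and (2),
$$|s_{i\alpha}(x)-s_{i\alpha}(x_{v'})|\le2^{m+1}(q+1)\eta T_v=T_{v'}\qquad(\alpha\in A_{v,i}).$$
If $s_{i\alpha}(x)\le T_{v'}$, then $\alpha\in A_{v,i}$ by induction. Hence $s_{i\alpha}(x_{v'})\le2T_{v'}$ and $\alpha\in A_{v',i}$. Conversely, $\alpha\in A_{v',i}$ gives $s_{i\alpha}(x)\le3T_{v'}$. ∎

In particular the lists are never empty. A direction has the form $b=\alpha-\alpha_{v,i}$, and $\langle b,x\rangle$ differs from $s_{i\alpha_{v,i}}(x)-s_{i\alpha}(x)$ by a constant. Lemma 2 therefore gives
$$|\langle b,x-x'\rangle|\le6t\qquad\text{for }x,x'\in C_v\text{ and }(b,t)\in F_v. \tag{3}$$
The slabs have width $q\eta T_v\ge2^{-m-3}T_v$, so each node has $O(1)$ children.

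### 4.2 Size of the Cooling Tree

Since $V>0$, the directions of the root span $\mathbb R^m$. For each node $v$, choose $(b_1,t_1),\dots,(b_m,t_m)\in F_v$ to maximize $|\det(b_1/t_1,\dots,b_m/t_m)|$. Let $B_v$ be the nonsingular integer matrix with columns $b_1,\dots,b_m$. Its determinant will measure the cost of $v$.

**Lemma 3.** *For every node $v$:*

1. *For $\alpha\in A_{v,i}$, the $l$-th coordinate of $B_v^{-1}(\alpha-\alpha_{v,i})$ has modulus at most $2^mT_v/t_l\le2^m$.*
2. *$|A_{v,i}|=O(|\det B_v|)$.*
3. *$\mathrm{vol}(U_v)\ge(2\eta/m)^m\,t_1\cdots t_m/|\det B_v|$.*

*Proof.* By maximality and Cramer's rule, every $(b,t)\in F_v$ satisfies
$$b/t=\sum_l\nu_l\,b_l/t_l\qquad\text{with }|\nu_l|\le1 .$$
Applying this to the directions of $v$ and using Lemma 1 gives part 1. Each of the $|\det B_v|$ cosets of $B_v\mathbb Z^m$ in $\mathbb Z^m$ has at most $(2^{m+1}+1)^m$ points in $B_v[-2^m,2^m]^m$, which gives part 2. The displayed identity also shows that $U_v$ contains the parallelepiped $\{u:|\langle b_l,u\rangle|\le\eta t_l/m\text{ for all }l\}$. Its volume is the quantity in part 3. ∎

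The next lemma provides the measure against which nodes are charged.

**Lemma 4.** *There are a constant $c_0>0$ and a continuous family of positive definite matrices $H(x)$, $x\in\mathbb R^m$, independent of the random shifts, such that*
$$\int_{\mathbb R^m}\det H(x)\,dx\le(R+1)^m\,\mathrm{vol}(Q),$$
*and $H(x)\succeq c_0\,bb^T/t$ for every node $v$, every $x\in C_v^+$ and every $(b,t)\in F_v$.*

*Proof.* Let $W$ be the least concave function on $Q$ with $W(\sum_i\alpha_i)\ge\sum_iw_{i\alpha_i}$ for all choices of $\alpha_i\in A_i$. Define
$$\sigma_x(a)=\sum_i\varphi_i(x)-\langle a,x\rangle-W(a),\qquad a\in Q.$$
This is convex in $a$. It is nonnegative, because $a\mapsto\sum_i\varphi_i(x)-\langle a,x\rangle$ is one of the concave functions competing in the definition of $W$. It also satisfies $\sigma_x(\sum_i\alpha_i)\le\sum_is_{i\alpha_i}(x)$.

Let $\pi_{t,x}$ be the probability density on $Q$ proportional to $e^{(\langle a,x\rangle+W(a))/t}$, or equivalently to $e^{-\sigma_x(a)/t}$. Its mean $M_t(x)\in Q$ is the output of softmax attention at temperature $t$ when every point of $Q$ is both a key and a value. Differentiating under the integral shows that the Jacobian of $M_t$ is $\mathrm{Cov}(\pi_{t,x})/t$, which is positive definite.

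Let $\Psi=\sum_{j=0}^RM_{T_j}$, and let $H$ be its Jacobian. Integrating $H$ along a segment gives $\langle\Psi(x)-\Psi(x'),x-x'\rangle>0$ for $x\ne x'$. Thus $\Psi$ is injective. Its image lies in $(R+1)Q$, so the change of variables formula gives the bound on the integral.

For the second claim, suppose $\sigma_x(a)\le3kt$. By convexity and nonnegativity, $\sigma_x((a+y)/2)\le3kt+\sigma_x(y)$ for all $y\in Q$. Let $\ell$ be an affine function with mean zero under $\pi_{t,x}$. Restricting the integral of $\ell^2$ to $(a+Q)/2\subseteq Q$ and substituting, we get
$$\mathbb E\,\ell(y)^2\ \ge\ 2^{-m}e^{-3k}\,\mathbb E\Big(\frac{\ell(a)+\ell(y)}2\Big)^2\ \ge\ 2^{-m-2}e^{-3k}\,\ell(a)^2 .$$
If also $\sigma_x(a')\le3kt$, then $\mathbb E\,\ell^2\ge c_0(\ell(a)-\ell(a'))^2$ with $c_0=2^{-m-4}e^{-3k}$. In other words,
$$\mathrm{Cov}(\pi_{t,x})\succeq c_0(a-a')(a-a')^T .$$

Now let $(b,t)\in F_v$ come from the node $u$, say $b=\alpha-\alpha_{u,i}$. Take $a'=\sum_{i'}\alpha_{u,i'}$ and $a=a'+b$. For $x\in C_v^+\subseteq C_u^+$, Lemma 2 gives $\sigma_x(a),\sigma_x(a')\le3kt$. Hence $H(x)\succeq\mathrm{Cov}(\pi_{t,x})/t\succeq c_0bb^T/t$. ∎

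**Lemma 5.** *We have $\mathbb E\sum_v|\det B_v|=O(R^{2m+1}V)$, where the sum is over all nodes. The tree can be built in expected time $V\,\mathrm{poly}(L)$.*

*Proof.* Average the inequality of Lemma 4 over the columns of $B_v$. On $C_v^+$ this gives
$$H(x)\succeq\frac{c_0}m\,B_v\,\mathrm{diag}(1/t_l)\,B_v^T,\qquad\text{so}\qquad \det H(x)\ge\Big(\frac{c_0}m\Big)^m\frac{(\det B_v)^2}{t_1\cdots t_m}.$$
The set $C_v^+$ contains a translate of $U_v$. By part 3 of Lemma 3,
$$\int_{C_v^+}\det H(x)\,dx\ \ge\ \Big(\frac{2c_0\eta}{m^2}\Big)^m|\det B_v| . \tag{4}$$

We next bound the overlap of the padded cells. Fix $x$, and let $N_j(x)$ count the nodes at depth $j$ whose padded cell contains $x$. Condition on the tree down to depth $j$, and consider a node $v$ at that depth, with $h=\eta T_v$.

A child's padded cell can contain $x$ only if $x\in C_v^+$ and, for each direction $b$ of $v$, the number $\langle b,x\rangle$ is within $h$ of the interval defining the child's slab. The left endpoint of that interval, divided by $h$, is then an integer in
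$$\big[\langle b,x\rangle/h-q-1,\ \langle b,x\rangle/h+1\big].$$
There are at most $q+3$ such integers, and each occurs as a left endpoint with probability $1/q$. The shifts are independent, so the expected number of such children is at most $(1+3/q)^m$. Therefore
$$\mathbb E N_j(x)\le(1+3/q)^{mR}\le e^3 .$$

Summing (4) over the nodes at depth $j$ and using $1/\eta=O(R)$, we obtain
$$\mathbb E\sum_{\mathrm{depth}(v)=j}|\det B_v|\ \le\ O(R^m)\int\mathbb E N_j(x)\det H(x)\,dx\ =\ O(R^{2m}V).$$
Summing over $j$ proves the first statement.

At each node we scan the lists $O(1)$ times, computing slacks by (2). Each cell is given by $O(L)$ inequalities with $O(L)$-bit rational data, so testing emptiness and finding a vertex take time $\mathrm{poly}(L)$. The matrix $B_v$ is found by trying all $O(L^m)$ tuples. By part 2 of Lemma 3, the work at $v$ is $|\det B_v|\,\mathrm{poly}(L)$. ∎

## 5 Polynomial Approximations on the Leaves

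We now replace each $f_i$, locally, by a monomial times a polynomial of degree $O(L)$ in $\zeta$.

**Lemma 6.** *For every integer constant $c\ge1$, one can compute in expected time $V\,\mathrm{poly}(L)$ a family of polytopes $Z\subset\mathbb C^m$, called pieces, with the following properties.*

1. *Each piece has affine coordinates $y=M(\zeta-\zeta_0)$, where $M$ is an invertible rational matrix with $O(L)$-bit entries. In these coordinates it is defined by $O(L)$ rational linear inequalities of $O(L)$ bits, and lies in $\|y\|\le7$.*
2. *Every $\zeta$ with real part in $X$ lies in a piece, modulo $2\pi\mathrm i\mathbb Z^m$. For rational $\zeta$ of $O(L)$ bits, such a piece can be found in time $\mathrm{poly}(L)$.*
3. *Each piece has keys $\beta_i\in A_i$ with the following property. Put $E_i(\zeta)=e^{w_{i\beta_i}+\langle\beta_i,\zeta\rangle}$ and $g_i(\zeta)=f_i(e^\zeta)/E_i(\zeta)$. On $Z$ we have $|E_i|\le e\|f_i\|_z$, and every term of $g_i$ has modulus at most $e^2$.*
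4. *Each piece has polynomials $p_i$ and $p_{ij}$ of degree $O(L)$, with $\mathrm{poly}(L)$-bit coefficients, such that on $Z$*
$$|g_i(\zeta)-p_i(y)|\le2^{-cL},\qquad|\partial_jg_i(\zeta)-p_{ij}(y)|\le2^{-cL}.$$

*Proof.* Build the cooling tree. Fix a leaf $v$, so that $T_v=\Lambda$, and write $B=B_v$.

**The pieces.** Cut $C_v$ by slabs of width $2^{-m-1}$ in $\langle b,x\rangle$, for each direction $b$ of $v$. By (3) this gives $O(\Lambda^m)$ subcells. In each subcell $\Pi$, choose a vertex $x_0$ and top keys $\beta_i$ at $x_0$. By (1),
$$|\langle\alpha-\beta_i,x-x_0\rangle|\le1\qquad(\alpha\in A_{v,i},\ x\in\Pi). \tag{5}$$
Let $\theta_0$ range over representatives of $2\pi B^{-T}\mathbb Z^m$ modulo $2\pi\mathbb Z^m$. There are $|\det B|$ of them. For each $\Pi$ and $\theta_0$, put $\zeta_0=x_0+\mathrm i\theta_0$ and
$$Z=\{x+\mathrm i\theta:\ x\in\Pi,\ \|B^T(\theta-\theta_0)\|\le4\},\qquad y_l=\langle b_l,\zeta-\zeta_0\rangle/t_l .$$
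By (3) we have $|\mathrm{Re}\,y_l|\le6$, and $|\mathrm{Im}\,y_l|\le4/t_l\le1$. This proves part 1.

To locate $\zeta$, descend the tree using $x$, find the subcell, and round $B^T\theta/2\pi$ to an integer vector. Approximate rounding is enough because $\pi<4$. This proves part 2.

By (2) and (5), $s_{i\beta_i}\le1$ on $\Pi$. The term of $g_i$ with key $\alpha$ therefore has modulus at most $e^{2-s_{i\alpha}(x)}$ on $Z$. Also $|E_i|\le e|c_{i\beta_i}z^{\beta_i}|\le e\|f_i\|_z$. This proves part 3.

**The approximation.** We have
$$g_i(\zeta)=\sum_{\alpha\in A_i}a_\alpha\,e^{\mathrm i\langle\alpha-\beta_i,\theta_0\rangle}\,e^{\langle\mu_\alpha,y\rangle},$$
where
$$a_\alpha=c_{i\alpha}e^{-w_{i\beta_i}+\langle\alpha-\beta_i,x_0\rangle},\qquad\mu_\alpha=\mathrm{diag}(t_l)\,B^{-1}(\alpha-\beta_i).$$
Note that $|a_\alpha|\le e$. The derivative $\partial_jg_i$ has the same form, with $a_\alpha$ multiplied by $(\alpha-\beta_i)_j$, a factor of modulus at most $2^{L+1}$.

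By Lemma 2, keys outside $A_{v,i}$ have slack greater than $\Lambda$. Together they contribute at most $n2^{L+1}e^{2-\Lambda}$ to any of these sums. We choose $\Lambda=O(L)$ to make this at most $2^{-cL}/3$.

For $\alpha\in A_{v,i}$, consider the exponent $\langle\mu_\alpha,y\rangle=\langle\alpha-\beta_i,\zeta-\zeta_0\rangle$. Its real part has modulus at most 1 by (5). Its imaginary part has modulus at most $4m2^{m+1}$ by part 1 of Lemma 3. Truncating the exponential series at a degree $p=O(L)$ thus adds a total error of at most $2^{-cL}/3$. In multi-index notation, the truncated sum is
$$\sum_{|\gamma|\le p}y^\gamma\sum_{\alpha\in A_{v,i}}\frac{a_\alpha\mu_\alpha^\gamma}{\gamma!}\;e^{\mathrm i\langle\alpha-\beta_i,\theta_0\rangle}. \tag{6}$$

**The computation.** As $\theta_0$ varies, the maps $a\mapsto e^{\mathrm i\langle a,\theta_0\rangle}$ are exactly the characters of $\mathbb Z^m/B\mathbb Z^m$. Fix $\Pi$, $i$ and $\gamma$, and add together the summands whose $\alpha-\beta_i$ lie in the same coset. The inner sums of (6), for all $\theta_0$ at once, then form one Fourier transform on this group. The Smith normal form of $B$ identifies the group with a product of $m$ cyclic groups.

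Lemma 3 gives $\|\mu_\alpha\|\le2^{m+1}\Lambda$, so the inputs of the transform have modulus $2^{O(L)}$. Since $|y^\gamma|\le7^p$, computing the coefficients to absolute error $2^{-O(L)}$ adds at most $2^{-cL}/3$ to the error. The derivatives are treated in the same way. This proves part 4.

Each leaf requires $\mathrm{poly}(L)$ transforms. By Fact 1 and Lemma 3 it costs $|\det B|\,\mathrm{poly}(L)$, and Lemma 5 bounds the total. ∎

## 6 Complexity of Evaluation and Solving

### 6.1 Complexity of Floating-Point Evaluation

Evaluation follows almost directly from Lemma 6.

**Theorem 1.** *Given $L$-bounded polynomials $f_1,\dots,f_k$, one can build a data structure in expected time $V\,\mathrm{poly}(L)$ that does the following. For any $L$-bounded point $z\in(\mathbb C^*)^m$, it returns in time $\mathrm{poly}(L)$ floating-point numbers $\hat f_i$ with*
$$|\hat f_i-f_i(z)|\le2^{-L}\|f_i\|_z .$$
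*The answers are correct for every outcome of the random choices.*

*Proof.* Apply Lemma 6 with a sufficiently large constant $c$. Given $z$, compute a rational $\zeta$ within $2^{-cL}$ of a logarithm of $z$. Its real part lies in $X$. Replacing $z$ by $e^\zeta$ changes every term by a relative amount $O(2^{L-cL})$.

Locate a piece containing $\zeta$ and return $E_i(\zeta)p_i(y)$, computed with $\mathrm{poly}(L)$ bits. By parts 3 and 4 of Lemma 6, the total error is $O(2^{L-cL})\|f_i\|_z$. This is at most $2^{-L}\|f_i\|_z$ for large $c$. ∎

For an ordinary polynomial of degree $D$, points with zero coordinates are handled by also preprocessing its restrictions to the coordinate subspaces.

**Remark.** The reduction of [1] explains why the bound involves the volume and not the number of terms. Given $a_1,\dots,a_n,b_1,\dots,b_n\in\mathbb Z^m$, let $f=\sum_jz^{b_j}$, and evaluate it at the point with coordinates $z_l=(8n)^{a_{il}}$. The value lies between $(8n)^\tau$ and $n(8n)^\tau$, where $\tau=\max_j\langle a_i,b_j\rangle$. A factor-2 approximation therefore determines $\tau$. Replacing $V$ by $n$ in Theorem 1 would give nearly linear maximum inner product search in every fixed dimension.

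### 6.2 Complexity of Finding Well-Conditioned Roots

From now on $k=m$. The next lemma, proved in Appendix A, confines well-conditioned roots to a bounded region.

**Lemma 7.** *There is $\Gamma=2^{O(L)}$ such that the following holds for $L$-bounded systems. Let $x\in\mathbb R^m$, let $\beta_i$ be top keys at $x$, and let $a_{i\alpha}\in\mathbb C$ satisfy $|a_{i\alpha}|\le Ke^{-s_{i\alpha}(x)}$. Then the matrix with rows $\sum_{\alpha\in A_i}a_{i\alpha}(\alpha-\beta_i)$ has determinant of modulus at most $K^m\,\Gamma\,e^{-\|x\|/\Gamma}$.*

**Theorem 2.** *Given an $L$-bounded system $f_1,\dots,f_m$, one can compute in expected time $V\,\mathrm{poly}(L)$ a list of $2^{-L}$-approximations of distinct nonsingular roots in $(\mathbb C^*)^m$. Every root with $\mathrm{cond}(z)\le2^L$ is represented in the list. The output is always correct.*

*Proof.* Call a root *good* if $\mathrm{cond}(z)\le2^L$. At a good root, $|\det J(z)|\ge2^{-mL}$. Since $f_i(z)=0$, the $i$-th row of $J(z)$ equals
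$$\sum_\alpha\frac{c_{i\alpha}z^\alpha}{\|f_i\|_z}(\alpha-\beta_i)$$
for a top key $\beta_i$. Lemma 7 with $K=e^2$ now gives $\|x\|\le2^{O(L)}$. So for a large constant $c$, all good roots have $x\in X$.

Apply Lemma 6 and put $\delta=2^{-cL}$. The constants $\Delta$, $\kappa$ and $r$ below do not depend on $c$. Let $\Delta=2^{-m(L+2)}$, and for each piece define
$$S=\big\{\zeta\in Z:\ |p_i(y)|\le\delta\text{ for all }i,\ \ |\det(p_{ij}(y))|\ge\Delta/2\big\}.$$

Let $g=(g_1,\dots,g_m)$, with Jacobian $g'$. Its zeros are exactly the logarithms of the roots. Within distance $r_0=1/(m2^{L+1})$ of $Z$, each term of $g_i$ has modulus at most $e^3$. Hence the first and second derivatives of $g$ are bounded there by $2^{O(L)}$. In particular, for large $c$,
$$|\det g'(\zeta)-\det(p_{ij}(y))|\le\Delta/4\qquad\text{on }Z .$$

**Every good root in $Z$ lies in $S$.** At a root we have $|p_i|\le\delta$ and $g'=\mathrm{diag}(\|f_i\|_z/E_i)\,J$. If the root is good, then $|\det g'|\ge e^{-m}2^{-mL}\ge\Delta$.

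**Every point of $S$ is close to a root.** Let $\zeta\in S$. Then $\|g(\zeta)\|\le2\delta$ and $|\det g'(\zeta)|\ge\Delta/4$. By Cramer's rule, $\|g'(\zeta)^{-1}\|\le\kappa$ for some $\kappa=2^{O(L)}$.

The bound on second derivatives gives a radius $r=2^{-O(L)}\le r_0$, the same for all pieces, such that $\|I-g'(\zeta)^{-1}g'(\zeta')\|\le1/2$ whenever $\|\zeta'-\zeta\|\le r$. Put $\epsilon_0=\min(r/16,2^{-L-3})$, and take $c$ large enough that $4\kappa\delta\le\epsilon_0$. The map
$$\zeta'\mapsto\zeta'-g'(\zeta)^{-1}g(\zeta')$$
is then a $\frac12$-contraction of the closed ball of radius $r$ about $\zeta$ into itself. So $g$ has exactly one zero $\rho(\zeta)$ in this ball. That zero is nonsingular, and $\|\rho(\zeta)-\zeta\|\le4\kappa\delta\le\epsilon_0$.

**The algorithm.** By uniqueness, $\rho$ is locally constant on $S$, and hence constant on each connected component. A good root in $Z$ is its own image under $\rho$.

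In the $2m$ real coordinates of $y$, the set $S$ is defined by $O(L)$ inequalities of degree $O(L)$. By Fact 2, in time $\mathrm{poly}(L)$ we obtain points of $S$ meeting every component, each to within $\epsilon_0$ in the $\zeta$ coordinates. Every such candidate is within $2\epsilon_0$ of a nonsingular zero. Over all pieces, every good root has a candidate.

Modulo $2\pi\mathrm i\mathbb Z^m$, candidates for the same root are within $4\epsilon_0\le r/4$ of each other. Candidates for different roots are at distance at least $r-3\epsilon_0>3r/4$. We can therefore remove duplicates with a dictionary indexed by a grid of side about $r$, using $O(1)$ lookups per candidate. Exponentiating the remaining candidates gives $2^{-L}$-approximations. The cost is $\mathrm{poly}(L)$ per piece. ∎

### 6.3 Complexity of Finding All Roots

The running time in Theorem 2 is polylogarithmic in the condition number. A crude probabilistic bound, proved in Appendix B, is thus enough to remove the assumption on conditioning.

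**Lemma 8.** *Take an $L$-bounded system and multiply its coefficients by independent complex random variables $\xi_{i\alpha}$. Suppose each has density at most $2^L$ and satisfies $2^{-L}\le|\xi_{i\alpha}|\le2^L$. For any $\kappa\ge1$, the probability that the new system has a root in $(\mathbb C^*)^m$ with $\mathrm{cond}(z)>\kappa$ is at most $2^{O(L)}/\kappa$.*

**Theorem 3.** *Given any $L$-bounded system $f_1,\dots,f_m$, one can compute in expected time $V\,\mathrm{poly}(L)$ a list for which the following holds with probability at least $1-2^{-L}$. There is a system $\tilde f$, with the same supports and with*
$$|\tilde c_{i\alpha}-c_{i\alpha}|\le2^{-L}|c_{i\alpha}|\qquad\text{for all }i,\alpha,$$
*such that the list consists of exactly one $2^{-L}$-approximation of each root of $\tilde f$ in $(\mathbb C^*)^m$.*

*Proof.* Let $\tilde c_{i\alpha}=c_{i\alpha}\xi_{i\alpha}$, where the $\xi_{i\alpha}$ are independent and uniform in the square of side $2^{-L}$ centered at 1. Their bits are drawn on demand. Apply Lemma 8 with $2L$ in place of $L$. It gives $L'=O(L)$, which we take to be at least $2L$, such that with probability at least $1-2^{-L}$ all roots of $\tilde f$ in $(\mathbb C^*)^m$ have condition number at most $2^{L'}$. Now apply Theorem 2 to $\tilde f$ with parameter $L'$. ∎

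If every $f_i$ contains all monomials of degree at most $D$, then almost surely $\tilde f$ has exactly $D^m$ roots in $\mathbb C^m$, and none has a zero coordinate. Theorem 3 then returns all of them.

**Corollary 1.** *Let $f_1,\dots,f_m$ contain all monomials of degree at most $D$, with independent centered complex Gaussian coefficients whose standard deviations are $L$-bounded. Suppose $2^L\ge2n$. With probability at least $1-2^{1-L}$, one obtains $2^{-L}$-approximations of all $D^m$ roots, in expected time $D^m\,\mathrm{poly}(L)$.*

*Proof.* Write each coefficient as its standard deviation times a standard complex Gaussian $\xi_{i\alpha}$. Each $|\xi_{i\alpha}|$ lies outside $[2^{-L},2^L]$ with probability at most $2^{1-2L}$. So all of them lie inside with probability at least $1-2^{-L}$. Conditioned on this event they are independent and have densities at most 1. Apply Lemma 8 and Theorem 2 as in the previous proof. ∎

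For the unitarily invariant distribution used in Smale's 17th problem, the variances are multinomial coefficients, which are at most $(m+1)^D$. Hence $L=O(\log(D/\epsilon))$ suffices for accuracy $\epsilon$.

## 7 Conclusions

We have shown that, in a fixed number of variables, polynomial systems can be evaluated and solved to floating-point accuracy in time nearly linear in the volume of the sum of their Newton polytopes. For dense systems this is nearly linear in the input size. The concentration of attention on its top scores, which yields hardness reductions for arbitrary keys, yields a small data structure when the keys fill a lattice polytope.

Several questions remain. When the supports are very different, the generic number of roots is their mixed volume, which can be far smaller than $V$. It would be interesting to reach that bound. Our dependence on the precision is polynomial, whereas it is nearly linear in one variable. Finally, we do not know how to derandomize the shifts, or whether a comparable result holds when $D$ is fixed and $m$ grows.

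# Appendix

## A Proofs of the Lemmas on Integer Vectors

**Proof of Lemma 1.** Choose $b_l\in S$ as far as possible, in Euclidean distance, from the span of $b_1,\dots,b_{l-1}$. Stop when the span contains $S$. This takes $O(m)$ scans in exact rational arithmetic.

Let $b_1^*,\dots,b_r^*$ be the Gram–Schmidt vectors. The greedy choice gives $|\langle a,b_l^*\rangle|\le\langle b_l^*,b_l^*\rangle$ for all $a\in S$. Write $a=\sum_j\lambda_jb_j$ and take the inner product with $b_l^*$. This gives
$$|\lambda_l|\le1+\sum_{j>l}|\lambda_j| .$$
Hence $|\lambda_l|\le2^{r-l}$, and $\sum_l|\lambda_l|\le2^m$. ∎

**Proof of Lemma 7.** By multilinearity, the determinant equals
$$\sum_{\alpha_1\in A_1,\dots,\alpha_m\in A_m}\ \Big(\prod_ia_{i\alpha_i}\Big)\det(\alpha_1-\beta_1,\dots,\alpha_m-\beta_m).$$
There are $2^{O(L)}$ summands, and each determinant in the sum is an integer of modulus $2^{O(L)}$.

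Consider a summand whose determinant is nonzero. By Cramer's rule, the matrix with rows $\alpha_i-\beta_i$ has an inverse of norm $2^{O(L)}$. Since $\beta_i$ is a top key,
$$\langle\alpha_i-\beta_i,x\rangle=w_{i\beta_i}-w_{i\alpha_i}-s_{i\alpha_i}(x).$$
The weights have modulus at most $2^L+1$. It follows that $\|x\|\le\Gamma_0\big(1+\sum_is_{i\alpha_i}(x)\big)$ for some $\Gamma_0=2^{O(L)}$. Therefore
$$\prod_i|a_{i\alpha_i}|\le K^me^{1-\|x\|/\Gamma_0}.$$
Adding up the summands and taking $\Gamma\ge\Gamma_0$ large enough proves the lemma. ∎

## B Proof of the Bound on Condition Numbers

**Proof of Lemma 8.** Let $\tilde f$ be the new system. Define slacks and top keys from the original coefficients. Partition $\mathbb R^m$ into regions $X_\beta$ according to the lexicographically first tuple $\beta=(\beta_1,\dots,\beta_m)$ of top keys.

Fix $\beta$, and condition on all $\xi_{i\alpha}$ with $\alpha\ne\beta_i$. This determines the holomorphic map $G:\mathbb C^m\to\mathbb C^m$ given by
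$$G_i(\zeta)=-\sum_{\alpha\ne\beta_i}\frac{c_{i\alpha}\xi_{i\alpha}}{c_{i\beta_i}}\,e^{\langle\alpha-\beta_i,\zeta\rangle}.$$
We have
$$\tilde f_i(e^\zeta)=c_{i\beta_i}e^{\langle\beta_i,\zeta\rangle}\big(\xi_{i\beta_i}-G_i(\zeta)\big).$$
So $e^\zeta$ is a root exactly when $G(\zeta)=\xi_\beta$, where $\xi_\beta=(\xi_{1\beta_1},\dots,\xi_{m\beta_m})$.

For $x\in X_\beta$, the term of $G_i$ with key $\alpha$ has modulus at most $2^Le^{2-s_{i\alpha}(x)}$. Hence the entries of $G'$ are at most $2^{O(L)}$ in modulus, and Lemma 7 gives
$$|\det G'(\zeta)|\le2^{O(L)}e^{-\|x\|/\Gamma}. \tag{7}$$

At a root with $x\in X_\beta$, the scaled Jacobian of $\tilde f$ is
$$-\,\mathrm{diag}\big(c_{i\beta_i}z^{\beta_i}/\|\tilde f_i\|_z\big)\,G'(\zeta),$$
and $\|\tilde f_i\|_z\le n2^Le^2|c_{i\beta_i}z^{\beta_i}|$. By Cramer's rule, $\mathrm{cond}(z)\le\Gamma_1/|\det G'(\zeta)|$ for some $\Gamma_1=2^{O(L)}$.

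Define
$$Y=\{x+\mathrm i\theta:\ x\in X_\beta,\ \theta\in[0,2\pi)^m,\ |\det G'(x+\mathrm i\theta)|\le\Gamma_1/\kappa\}.$$
If there is a root with $x\in X_\beta$ and $\mathrm{cond}(z)>\kappa$, then $\xi_\beta\in G(Y)$. The set $G(Y)$ does not depend on $\xi_\beta$, whose density is at most $2^{mL}$. The real Jacobian determinant of $G$ is $|\det G'|^2$. By the area formula and (7),
$$\Pr[\xi_\beta\in G(Y)]\ \le\ 2^{mL}\int_Y|\det G'|^2\ \le\ \frac{2^{O(L)}}\kappa\int_{X_\beta}e^{-\|x\|/\Gamma}\,dx .$$
This bound does not depend on the values we conditioned on. Summing over $\beta$ and using $\int_{\mathbb R^m}e^{-\|x\|/\Gamma}dx=O(\Gamma^m)$ gives a total probability of at most $2^{O(L)}/\kappa$. ∎
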